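\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hP}{\hat{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{A sharp sampling threshold for Bregman-type methods\\ in nonlinear structured signal recovery}
\author{Claude}
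\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function $\varphi$ recovers a structured signal $\hx\in\R^n$ from about $\delta n$ Gaussian linear equations, where $\delta$ is determined by $\partial\varphi(\hx)$. In this paper, the corresponding threshold for Gaussian quadratic equations is shown to be
$$
\frac{\delta\,(4+(1+\delta)\|\hx\|^2)}{4+2\delta\|\hx\|^2}\;n .
$$
Above it, an orthogonalized block nonlinear Bregman method needs no initial guess and converges linearly to $\hx$, for every convex $\varphi$. Below it, there is a strongly convex $\varphi$ with the same $\delta$ for which every method needs exponentially many evaluations of $\varphi$ or its proximal map. No complexity assumption is used. In particular, a signal with $\rho n$ nonzero entries is efficiently recovered at any sampling ratio above $(1+\delta(\rho))/2<1$, where $\delta(\rho)$ is the Donoho-Tanner curve.
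\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the recovery of a signal $\hx\in\R^n\setminus\{0\}$ from the quadratic equations
\begin{equation}\label{eq:quad}
F_i(x)=\tfrac12\ip{x}{A^{(i)}x}+\ip{b^{(i)}}{x}+c^{(i)}=0,\qquad i=1,\dots,m,
\end{equation}
where $A^{(i)}$ and $b^{(i)}$ have independent standard normal entries and $c^{(i)}$ is chosen so that $F_i(\hx)=0$. The structure of the signal is encoded in a convex function $\varphi$, such as $\lambda\|x\|_1+\frac12\|x\|^2$ for sparse signals. Throughout, $\|\cdot\|$ is the Euclidean norm.

The nonlinear Bregman-Kaczmarz method for such problems was proposed by Gower, Lorenz and Winkler \cite{GLW}. It was accelerated by block averaging by Xiao, Gao and Yin \cite{XGY}, and further variants followed \cite{BJXL,BLXL}. System \eqref{eq:quad} is the standard test problem for these methods. However, the rates in \cite{XGY} assume a tangential cone condition and a smooth $\varphi$, and the experiments there use $m\ge2n$. They leave open how many equations the function $\varphi$ actually saves.

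For linear equations the answer is classical. It is governed by
\begin{equation}\label{eq:D}
D(\varphi,\hx)=\E\dist^2(g,\partial\varphi(\hx)),\qquad g\sim N(0,I_n).
\end{equation}
If $D(\varphi,\hx)\le\delta n$, then minimizing $\varphi$ recovers $\hx$ at any sampling ratio $m/n$ above $\delta$ \cite{CRPW,ALMT}. For the best multiple of the $\ell_1$ norm this is the phase transition of Donoho and Tanner \cite{DT}.

For quadratic equations the guarantees known to the author give only orders of magnitude. Unstructured signals are recovered from $Cn$ equations with a large constant $C$ \cite{HGD}, and $s$-sparse signals from $O(s^2\log n)$ equations \cite{CNL,WHH}. The quadratic dependence on $s$ can be removed if the linear term is strong enough \cite{Cosse} or, in phase retrieval, if a good initial point is supplied \cite{Sol}. None of these results goes below $n$ equations for the signals of \cite{XGY}, which have a fixed fraction of nonzero entries of order one. Sharp predictions for unstructured signals come from statistical physics \cite{Fyo}, where gradient descent is found to need about $2.28n$ equations \cite{KU}. A message passing scheme for signals with a known prior was derived in \cite{Zhu}.

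In this paper, the threshold for \eqref{eq:quad} is determined. With $R=\|\hx\|$, it is the sampling ratio
\begin{equation}\label{eq:main}
\alpha_*=\frac{\delta\,(4+(1+\delta)R^2)}{4+2\delta R^2},
\end{equation}
which increases from $\delta$ at $R=0$ to $(1+\delta)/2$ at $R=\infty$. Above $\alpha_*$, the signal is recovered for every convex $\varphi$ with $D(\varphi,\hx)\le\delta n$, using logarithmically many evaluations of $F$, $F'$ and the proximal map (Theorem \ref{thm:exact}). This part also covers polynomial systems of higher degree. Below $\alpha_*$, no method that accesses $\varphi$ through subexponentially many evaluations has this property, whatever its computing power (Theorem \ref{thm:lower}). This applies to the method of \cite{XGY} with any blocks, weights and stepsizes. Thus \eqref{eq:main} is sharp in the worst case over $\varphi$, although a particular $\varphi$ may allow fewer equations.

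Several ideas are borrowed. The link between denoising and sampling thresholds comes from approximate message passing \cite{DMM,DJM,OH}, and the conditioning technique from \cite{Bol,BM}. Orthogonalized and incremental message passing appears in \cite{BMN,Mon}, and message passing for random equations without a planted signal in \cite{MS}. The lower bound combines a volume version of the area argument of \cite{MMU,RP} with a hidden direction construction, as is usual in oracle complexity \cite{NY}.

Section \ref{sec:method} presents the method and Section \ref{sec:conv} proves its convergence. The matching lower bound is established in Section \ref{sec:lower}. Sparse signals are discussed in Section \ref{sec:sparse}, and Section \ref{sec:concl} concludes.

\section{Orthogonalized block nonlinear Bregman method}\label{sec:method}
In this section, the problem is first put in a normalized form and then the method is described. Let $\varphi:\R^n\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous.

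\begin{definition}
The proximal map of $\varphi$ is $\prox_\varphi(z)=\arg\min_x\{\varphi(x)+\frac12\|x-z\|^2\}$.
\end{definition}
Note that $\prox_\varphi=\nabla(\varphi+\frac12\|\cdot\|^2)^*$ is the map from dual to primal iterates used in Bregman-Kaczmarz methods. For $\varphi=\lambda\|\cdot\|_1$ it is soft shrinkage.

\begin{definition}
Let $\xi(q)=\sum_{k=1}^p\xi_kq^k$ with $\xi_k\ge0$ and $\xi(1)=1$. Let $\HH$ be the direct sum of the spaces of symmetric tensors of orders $1,\dots,p$ over $\R^n$, with the Frobenius inner product, and put $\Phi(x)=(\sqrt{\xi_k}\,x^{\otimes k})_{k\le p}$ and $\hP=\Phi(\hx)$. The Gaussian system with covariance $\xi$ is
$$
F(x)=G\Phi(x)-y,\qquad y=G\hP,
$$
where $G:\HH\to\R^m$ has independent $N(0,1/n)$ entries in orthonormal bases.
\end{definition}
Differentiating $\ip{\Phi(x)}{\Phi(z)}=\xi(\ip xz)$ gives
\begin{equation}\label{eq:id}
\begin{aligned}
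\ip{\Phi'(x)b}{\Phi(z)}&=\xi'(\ip xz)\ip bz,\\
\ip{\Phi'(x)b}{\Phi'(z)b'}&=\xi'(\ip xz)\ip b{b'}+\xi''(\ip xz)\ip x{b'}\ip zb .
\end{aligned}
\end{equation}

\begin{assumption}\label{ass}
As $n\to\infty$, the degree $p$ is fixed, $m/n\to\alpha\in(0,\infty)$, $|\|\hx\|-1|\le n^{-1/4}$, and the known polynomial $\xi$ converges to a polynomial $\bar\xi$. Moreover, either (a) $\bar\xi'(0)>0$, or (b) $p=2$ and $\bar\xi(q)=q^2$.
\end{assumption}

\begin{definition}
For $\delta\in(0,1]$, the sampling threshold is
\begin{equation}\label{eq:thr}
\alpha_*=\sup_{0<q<1}\min\{q,\delta\}\,\psi(q),\qquad \psi(q)=\frac{1-\bar\xi(q)}{(1-q)\,\bar\xi'(q)}.
\end{equation}
\end{definition}
Since $\psi(q)\to1$ as $q\to1$, it always holds that $\alpha_*\ge\delta$.

System \eqref{eq:quad} takes this form when $x$ is divided by $R$ and the equations by $\sqrt{n(R^2+R^4/4)}$. Then $\xi(q)=(1-\kappa)q+\kappa q^2$ with $\kappa=R^2/(4+R^2)$, and replacing $\varphi$ by $\varphi(R\,\cdot)/R$ leaves \eqref{eq:D} unchanged. The value of $R$ need not be known. Since $c^{(i)}\sim N(0,R^2+R^4/4)$, it is estimated to relative accuracy $n^{-1/4}$ from $n^{9/10}$ equations, which are then discarded. Hence Assumption \ref{ass} holds whenever $R$ has a limit in $[0,\infty]$. For the limiting $\kappa$,
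\begin{equation}\label{eq:psi}
\psi(q)=\frac{1+\kappa q}{1-\kappa+2\kappa q},\qquad
(q\psi(q))'=\frac{(1-\kappa)(1+2\kappa q)+2\kappa^2q^2}{(1-\kappa+2\kappa q)^2}>0 .
\end{equation}
As $\psi$ is nonincreasing, \eqref{eq:thr} equals $\delta\psi(\delta)$, which is \eqref{eq:main}.

The method keeps subspaces $V\subset\R^n$ and $U\subset\R^m$, a primal iterate $x\in V$, a weight vector $w\in U$, a dual iterate $x^*\in\R^n$ and a number $\tau$. Write
$$
\gamma=\frac mn\,\frac{\xi'(\|x\|^2)}{\tau},
$$
and let $P_V$ and $P_V^\perp$ be the orthogonal projectors onto $V$ and $V^\perp$. The right-hand side is slightly perturbed to $\tilde y=y+\sigma\zeta$, where $\sigma>0$ is a small constant and $\zeta\sim N(0,I_m/n)$ is drawn by the method. There are two kinds of steps. In both, quantities that are not mentioned stay the same.
\begin{itemize}
\item A \emph{primal step} with a vector $z\notin V$ takes $v=P_V^\perp z/\|P_V^\perp z\|$ and an estimate $t$ of $\ip\hx v$, and sets
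$$V_+=V+\spn\{v\},\qquad x_+=x+tv.$$
If $z\in V$, the step is skipped.
\item A \emph{residual step} sets
$$\tau_+=\sigma^2+1-\xi(\|x\|^2),\qquad w_+=w-\frac{P_U^\perp(G\Phi(x)-\tilde y)}{\tau_+},\qquad U_+=U+\spn\{w_+\}.$$
\end{itemize}
Each step ends with the dual update
\begin{equation}\label{eq:dual}
x^*_+=x^*+P_{V_+}^\perp\big(F'(x_+)^Tw_+-F'(x)^Tw\big)+(\gamma_+-\gamma)\,x_+ .
\end{equation}
As in \cite{XGY}, the dual iterate accumulates weighted sums of the gradients $\nabla F_i$. The differences are that the block consists of all equations, the weights accumulate past residuals, and all increments are orthogonalized. The global stage is given in Algorithm \ref{alg:global}. If a division by zero or a nonpositive $\tau$ occurs, it returns $0$.

\begin{algorithm}[!htbp]
\caption{Orthogonalized block nonlinear Bregman method, global stage}\label{alg:global}
\begin{algorithmic}[1]
\Require $\sigma>0$, integers $K,L$, and in case (b) a sign $\pm$.
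\Ensure $x$.
\State Set $V=\{0\}$, $x=0$, $\tau=1+\sigma^2$, $w=\tilde y/\tau$, $U=\spn\{w\}$, $x^*=F'(0)^Tw$.
\State In case (b), let $W$ be the matrix component of $G^T\tilde y\in\HH$. Compute its Lanczos vectors $v_1,\dots,v_L$ from a uniformly random unit vector $v_1$, and make primal steps with them.
\For{$k=1,\dots,K$}
\State Make a residual step.
\State Compute $z_1=x^*$ and $z_2=\prox_{\varphi/\sqrt{\gamma n}}(x^*/\gamma)$.
\State Make primal steps with $z_1$ and $z_2$.
\EndFor
\end{algorithmic}
\end{algorithm}

The estimates $t$ are obtained from $L+2K+1$ blocks of $n'=\lceil n^{9/10}\rceil$ equations, which are set aside beforehand. Since $K=O(1)$ and $L=O(\log n)$ below, this does not change $\alpha$, and $m,G,y,F$ refer to the remaining equations. A reserved block with rows $G_i\in\HH$ gives $Y=(n/n')\sum_iy_iG_i$, and each block is used once. In case (a), $t=\ip Yv/\sqrt{\xi_1}$. In case (b), one block is used to find the Lanczos vector $u$ for which $e=\ip Y{uu^T}/\sqrt{\xi_2}$ is largest, and afterwards
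$$
t=\pm\frac{\ip{Y}{uv^T+vu^T}}{2\sqrt{\xi_2e}} .
$$

The output $x_0$ of Algorithm \ref{alg:global} is refined by a \emph{local stage} with constants $h_0,\Lambda,T$. Put $\mu=\sqrt{\xi'(1)/n}$ and $h_j=2^{-j}h_0$. Starting from $z=x_j$, the iterate $x_{j+1}$ is the result of $T$ repetitions of
\begin{equation}\label{eq:local}
z\leftarrow\prox_{h_j\mu\varphi/\Lambda^2}\Big(z-\Lambda^{-2}F'(x_j)^T\big(F(x_j)+F'(x_j)(z-x_j)\big)\Big).
\end{equation}

\section{Convergence analysis}\label{sec:conv}
Assumption \ref{ass} is in force, and ``with high probability'' means with probability tending to one. Constants may depend on $\alpha,\delta,\bar\xi,p$ and on the fixed parameters of the method. The analysis begins with three known facts and two auxiliary lemmas.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \cite{Bol,BM} Suppose that linear functionals of a Gaussian vector are observed in finitely many rounds, each chosen as a measurable function of the earlier observations. Then the conditional law of the vector is the same as if the functionals had been fixed in advance.
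\item[(ii)] \cite{BGN} Let $W_0$ be a Gaussian orthogonal matrix with off-diagonal variance $1/(2n)$, let $u$ be a unit vector and $\theta>1/\sqrt2$. In probability, the largest eigenvalue of $\theta uu^T+W_0$ tends to $\theta+1/(2\theta)>\sqrt2$, all others have modulus at most $\sqrt2+o(1)$, and the squared inner product of $u$ with the leading unit eigenvector tends to $1-1/(2\theta^2)$.
\item[(iii)] (Gordon's inequality, see \cite{TOH}.) If $X\in\R^{k\times n}$, $g\in\R^n$ and $g'\in\R^k$ are independent standard Gaussian and $f$ is continuous, then for every real $a$,
$$
\PP\Big(\min_{\|e\|=1}\{\|Xe\|+f(e)\}<a\Big)\le2\,\PP\Big(\|g'\|+\min_{\|e\|=1}\{f(e)-\ip ge\}\le a\Big).
$$
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:denoise}
Let $D(\varphi,\hx)\le\delta n$ and let $g_1,\dots,g_k$ be independent $N(0,I_n)$ vectors, $k=O(\log n)$. With high probability, uniformly over all $g=\sum_ja_jg_j$ with $\|a\|=1$,
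$$
\|g\|=\sqrt n+o(\sqrt n),\qquad \ip g\hx=o(\sqrt n),\qquad \dist(g,\partial\varphi(\hx))\le\sqrt{\delta n}+o(\sqrt n).
$$
Moreover, $\|\prox_{h\varphi}(\hx+z)-\hx\|\le\dist(z,h\,\partial\varphi(\hx))$ for all $z\in\R^n$ and $h>0$.
\end{lemma}
\begin{proof}
For fixed $a$, the three quantities are $2$-Lipschitz functions of a standard Gaussian vector. They deviate from their means by more than $n^{1/4}$ with probability at most $6e^{-\sqrt n/8}$. A union bound over a $1/n$-net of at most $(3n)^k$ points, together with $\max_j\|g_j\|\le2\sqrt n$, proves the first claim. The second, which is used in \cite{OH}, holds because $\prox_{h\varphi}$ is nonexpansive and maps $\hx+h\,\partial\varphi(\hx)$ to $\hx$.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $K$ be fixed and $L=\lceil C\log n\rceil$ with $C$ large enough. In case (b), let $2\alpha>1+\sigma^2$. With high probability, for one of the two signs, all estimates in Algorithm \ref{alg:global} satisfy
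\begin{equation}\label{eq:accurate}
|t-\ip\hx v|\le n^{-1/4}.
\end{equation}
In case (b), with high probability $\|P_V\hx\|^2\ge q_0$ after line 2, where $q_0>0$ is a constant.
\end{lemma}
\begin{proof}
For $M\in\HH$ independent of a reserved block, $\ip YM$ has mean $\ip\hP M$ and variance at most $2\|\hP\|^2\|M\|^2/n'$. By Chebyshev's inequality, all $O(\log n)$ inner products used in either run are within $n^{-1/3}$ of their means with high probability. This settles case (a).

In case (b), condition on $\tilde y$. Then $W/\|\tilde y\|$ is distributed as $\sqrt{\xi_2}\,\|\tilde y\|(\sigma^2+\|\hP\|^2)^{-1}\hx\hx^T+W_0$, except for a smaller variance in the single direction $\hx\hx^T$. Up to $o(1)$ in operator norm, this is the matrix of Lemma \ref{lem:known}(ii) with $\theta^2=\alpha/(1+\sigma^2)>1/2$. With high probability, the component of $v_1$ along the leading eigenvector is at least $1/n$ in modulus. So the direction of $W^{L-1}v_1\in\spn\{v_1,\dots,v_L\}$ is within $o(1)$ of that eigenvector, which gives $q_0$. It follows that $\ip\hx u^2\ge q_0/(2L)$ and $e=\ip\hx u^2+O(n^{-1/3})$. When the sign is that of $\ip\hx u$, the error in $t$ is $O(Ln^{-1/3})$.
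\end{proof}

\subsection{The global stage}
In this subsection, it is shown that the dual iterate is the signal plus Gaussian noise, although the same equations are used in every step.

Identify $G$ with an element of $\R^m\otimes\HH$. Besides $\tilde y$, Algorithm \ref{alg:global} sees $G$ only through its projections onto certain subspaces, which are called queries.
\begin{itemize}
\item The dual update \eqref{eq:dual} uses the vector $a\in V_+^\perp$ given by $\ip ab=\ip G{\TT b}$, where
$$\TT b=w_+\otimes\Phi'(x_+)b-w\otimes\Phi'(x)b,\qquad b\in V_+^\perp.$$
The range of $\TT$ is a \emph{row query} with answer $a$. The initial $x^*$ is of this form, with the old values of $x^*$, $w$ and $\gamma$ equal to zero.
\item In a residual step, let $x_-$ be the primal iterate at the previous residual step, or $0$ if there is none, and put $M=\Phi(x)-\Phi(x_-)$. Since $G\Phi(x_-)-\tilde y\in U$, the step uses only $a=P_U^\perp GM$. The subspace $U^\perp\otimes M$ is a \emph{column query} with answer $a$.
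\end{itemize}
In line 2 one has $\TT b=\sqrt{\xi_2}\,t_j\,w\otimes(v_jb^T+bv_j^T)$ with $t_j\ne0$ almost surely. This query does not depend on $t_j$, and its answer is a multiple of $v_{j+1}$. Hence the Lanczos process makes the same queries as the primal steps that follow it, and only their scaling is fixed later.

\begin{lemma}\label{lem:orth}
All queries are mutually orthogonal, and so are the vectors $M$ of different residual steps. For a row query, $\ip{\TT b}{\TT b'}=\Gamma\ip b{b'}$ with
$$\Gamma=\|w_+\|^2\xi'(\|x_+\|^2)-\|w\|^2\xi'(\|x\|^2).$$
\end{lemma}
\begin{proof}
Both $x$ and $w$ have orthogonal increments. So if the state $(x_1,w_1)$ is not later than $(x_2,w_2)$, then $\ip{x_2}{x_1}=\|x_1\|^2$ and $\ip{w_2}{w_1}=\|w_1\|^2$. For $b\perp x_1$ and any $b'$, \eqref{eq:id} gives
$$
\ip{w_2\otimes\Phi'(x_2)b}{w_1\otimes\Phi'(x_1)b'}=\|w_1\|^2\xi'(\|x_1\|^2)\ip b{b'},\qquad \ip{\Phi(x_2)}{\Phi(x_1)}=\xi(\|x_1\|^2).
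$$
The right-hand sides do not depend on $(x_2,w_2)$. Taking differences proves the formula for $\Gamma$ and the orthogonality of two queries of the same kind. A column query is orthogonal to earlier row queries because these lie in $U\otimes\HH$. A row query is orthogonal to earlier column queries because $\Phi'(\cdot)b\perp\Phi(z)$ for $b\perp V_+$ and $z\in V_+$.
\end{proof}

\begin{lemma}\label{lem:inv}
Fix $\sigma$, $K$ and the sign, and let $L=O(\log n)$. On an enlarged probability space there are $O(\log n)$ independent $N(0,I_n)$ vectors $g_j$ such that the following holds with high probability. If all estimates satisfy \eqref{eq:accurate}, then after every step
\begin{equation}\label{eq:inv}
x=P_V\hx+o(1),\qquad x^*=\gamma\hx+\sqrt{\gamma/n}\;g+o(1),
\end{equation}
where $g$ is a combination of the $g_j$ with a unit coefficient vector, and errors are measured in norm.
\end{lemma}
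\begin{proof}
Condition on the reserved equations and on $v_1$. Let $\FF$ be generated by $\tilde y$ and the answers received so far, and put $\bar w=\sigma^{-1}\E[\zeta\mid\FF]$. Lemma \ref{lem:known}(i) applies to the array $(G,\zeta)$. Write $\approx$ for equality up to $n^{-1/4}(\log n)^{O(1)}$. The errors below add up over $O(\log n)$ steps and are never compounded. By \eqref{eq:accurate}, $x\approx P_V\hx$ at all times. In particular $\tau\ge\sigma^2/2$, and $x$ and $\gamma$ are bounded.

\emph{Step 1: the weights.} It is claimed that at all times
\begin{equation}\label{eq:w}
\bar w\approx w,\qquad \|w\|^2\approx\frac{m}{n\tau}.
\end{equation}
Initially this follows from $\bar w=\tilde y/(\sigma^2+\|\hP\|^2)$ and the concentration of $\|\tilde y\|^2$. The conditional covariance of $\zeta$ is at most $I/n$. So one further answer changes $P_U\bar w$ by a vector with second moment at most $\dim U/(\sigma^2n)$. With high probability, all these changes are at most $n^{-1/4}$.

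Now consider the component in $U^\perp$. Let $\Pi$ project onto the span of the vectors $M$ of the completed residual steps, and put $\bar\tau=\sigma^2+\|\hP-\Pi\hP\|^2$. The row queries lie in $U\otimes\HH$, while $\tilde y$ and the range of $G\Pi$ lie in $U$. Hence, given $\FF$, the rows $(G_i,\zeta_i)$ along an orthonormal basis of $U^\perp$ are independent Gaussian vectors conditioned only on
$$
\Pi G_i=0,\qquad \ip{G_i}{\hP-\Pi\hP}+\sigma\zeta_i=0 .
$$
Thus $P_U^\perp\bar w=0$. For a new column query with $M\ne0$, the answer $a\in U^\perp$ has independent centered normal coordinates of variance $(\|M\|^2-\ip M\hP^2/\bar\tau)/n$. With high probability, therefore,
\begin{equation}\label{eq:col}
\|a\|^2=\Big(\frac mn+O(n^{-1/4})\Big)\Big(\|M\|^2-\frac{\ip M\hP^2}{\bar\tau}\Big),\qquad
P_U^\perp\bar w_+=-\frac{\ip M\hP}{\|M\|^2}\,\frac{a}{\bar\tau_+}.
\end{equation}
The second formula is the regression of $\zeta_i/\sigma$ on $\ip{G_i}{\hP-\Pi_+\hP}+\sigma\zeta_i=-\ip M\hP a_i/\|M\|^2$.

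For $z\in V$ one has $\ip{\Phi(z)}{\hP}=\ip{\Phi(z)}{\Phi(P_V\hx)}$. Moreover, $\Phi(P_V\hx)\approx\Phi(x)$, and $\Phi(x)$ is the orthogonal sum of $M$ and its predecessors. It follows that
$$
\bar\tau\approx\tau,\qquad\bar\tau_+\approx\tau_+,\qquad \ip M\hP/\|M\|\approx\|M\|,\qquad\|M\|^2=\tau-\tau_+ .
$$
Since $\|a\|=O(\|M\|)$, \eqref{eq:col} gives $P_U^\perp\bar w_+\approx-a/\tau_+=w_+-w$ and $\|w_+-w\|^2\approx\frac mn(\tau_+^{-1}-\tau^{-1})$. A residual step with $M=0$ changes nothing. This proves \eqref{eq:w}.

\emph{Step 2: the dual increments.} Let $Z\in\R^m\otimes\HH$ be orthogonal to all earlier queries. The functional $\ip GZ-\sigma^{-1}\ip\zeta{Z\hP}$ is uncorrelated with $\tilde y$ and with the earlier answers. So $\E[\ip GZ\mid\FF]=\ip{\bar w}{Z\hP}$, and if $Z\hP=0$, then the conditioning does not affect the law of $\ip GZ$. By Lemma \ref{lem:orth}, this applies to $Z=\TT b$, for which
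$$
(\TT b)\hP=\ip b\hx\,\big(\xi'(\ip{x_+}\hx)\,w_+-\xi'(\ip x\hx)\,w\big).
$$
Hence the answer $a$ of the $j$th row query has conditional mean $\beta P_{V_+}^\perp\hx$, where
$$
\beta=\xi'(\ip{x_+}\hx)\ip{w_+}{\bar w}-\xi'(\ip x\hx)\ip w{\bar w}.
$$
Its component in $(V_++\spn\{\hx\})^\perp$ is conditionally $N(0,\Gamma I/n)$, and its variance in the one remaining direction is at most $\Gamma/n$. Normalize the former component and complete it by independent normal coordinates in $V_++\spn\{\hx\}$. For a trivial query, take a new independent vector. This gives $g_j\sim N(0,I_n)$, independent of the past, and with high probability
$$
a=\beta P_{V_+}^\perp\hx+\sqrt{\Gamma/n}\,(g_j+e_j),\qquad\|e_j\|\le n^{1/4}.
$$
This relation is preserved when $\TT$ is multiplied by a scalar, up to the sign of $g_j+e_j$. It therefore also covers line 2, with those signs absorbed in the coefficients below.

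At the time of the query $\bar w\approx w_+$. So \eqref{eq:w} and $x\approx P_V\hx$ give $\beta\approx\Gamma\approx\gamma_+-\gamma$. Inserting this into \eqref{eq:dual} yields
$$x_+^*-x^*\approx\Gamma\hx+\sqrt{\Gamma/n}\;g_j.$$
The numbers $\Gamma\ge0$ sum to $\|w\|^2\xi'(\|x\|^2)\approx\gamma$, and \eqref{eq:inv} follows by summation.
\end{proof}

Lemma \ref{lem:inv} does not depend on how the vectors $z_1,z_2$ are computed from the answers. It reduces each round to a denoising problem, which leads to the following theorem.

\begin{theorem}\label{thm:global}
Let $D(\varphi,\hx)\le\delta n$, $\bar q\in(0,1)$ and $\alpha>\bar\alpha:=\sup_{0<q\le\bar q}\min\{q,\delta\}\psi(q)$. There are constants $\sigma,K$ and $L=O(\log n)$ such that, with high probability, for one of the two signs the output of Algorithm \ref{alg:global} satisfies $x=P_V\hx+o(1)$ and $\|x\|^2\ge\bar q$. In particular,
$$\|x-\hx\|^2\le1-\bar q+o(1),\qquad\|\Phi(x)-\hP\|^2\le1-\bar\xi(\bar q)+o(1).$$
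\end{theorem}
\begin{proof}
Choose $\sigma$ so small that $\vartheta:=\alpha\bar\alpha^{-1}(1+\sigma^2/(1-\bar q))^{-1}>1$. In case (b) one has $\bar\alpha\ge1/2$, so Lemma \ref{lem:probe} applies. Consider the run in which \eqref{eq:accurate} holds, and let $q$ and $q_+\ge q$ be the values of $\|x\|^2$ before and after a round.

In line 5, $\gamma$ is bounded away from zero, by $\bar\xi'(0)>0$ in case (a) and by Lemma \ref{lem:probe} in case (b). From \eqref{eq:inv} and Lemma \ref{lem:denoise},
$$
\frac{\ip{z_1}\hx^2}{\|z_1\|^2}=\frac\gamma{1+\gamma}+o(1),\qquad\|z_2-\hx\|^2\le\frac\delta\gamma+o(1).
$$
Both vectors lie in $V$ after the round, so
\begin{equation}\label{eq:rec}
1-q_+\le\min\Big\{\frac1{1+\gamma},\frac\delta\gamma\Big\}+o(1).
\end{equation}
In particular, $q$ is bounded away from zero after the first round. As long as $q\le\bar q$, one has $1-\bar\xi(q)\ge1-\bar q$, and hence
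$$
\gamma=\frac{\alpha\bar\xi'(q)}{\sigma^2+1-\bar\xi(q)}+o(1)\ge\frac{\vartheta\bar\alpha}{(1-q)\psi(q)}-o(1)\ge\vartheta\,\frac{\min\{q,\delta\}}{1-q}-o(1).
$$
Use the first term of \eqref{eq:rec} if $q\le\delta$ and the second if $q\ge\delta$. In both cases
$$
\frac{q_+}{1-q_+}\ge\vartheta\,\frac q{1-q}-o(1).
$$
Thus $q$ exceeds $\bar q$ after a bounded number of rounds.
\end{proof}

\subsection{The local stage and exact recovery}
In this subsection, the approximation of Theorem \ref{thm:global} is improved to exact recovery.

\begin{lemma}\label{lem:sharp}
Let $D(\varphi,\hx)\le\delta n$ with $\delta\le1$, and let $\alpha>\delta$. There are constants $c,\Lambda>0$ such that, with high probability, $F'$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in operator norm on $\{\|x\|\le2\}$, and
\begin{equation}\label{eq:sharp}
\|F'(\hx)e\|+\mu\big(\varphi(\hx+e)-\varphi(\hx)\big)\ge c\|e\|\qquad\text{for all }e\in\R^n.
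\end{equation}
\end{lemma}
\begin{proof}
Each homogeneous part of $G$ is a multilinear form whose value at fixed unit vectors is normal with variance at most $1/n$. A union bound over nets of size $e^{O(n)}$ shows that its norm is $O(1)$, which gives $\Lambda$.

By \eqref{eq:id}, $\sqrt n\,F'(\hx)$ is distributed as $\xi'(\|\hx\|^2)^{1/2}X_0+\xi''(\|\hx\|^2)^{1/2}g_0\hx^T$ with independent standard Gaussian $X_0$ and $g_0$. Projecting onto $g_0^\perp$ shows that $\|F'(\hx)e\|/\mu\ge\|Xe\|-o(\sqrt n)$ for all unit vectors $e$, where $X\in\R^{(m-1)\times n}$ is standard Gaussian.

Let $f$ be the support function of $\mathcal N=\partial\varphi(\hx)\cap\{\|z\|\le3\sqrt n\}$. By Lemma \ref{lem:denoise}, with high probability the point of $\partial\varphi(\hx)$ nearest to $g\sim N(0,I_n)$ lies in $\mathcal N$. Then $f(e)-\ip ge\ge-\sqrt{\delta n}-o(\sqrt n)$ for all unit $e$. Lemma \ref{lem:known}(iii) gives $\|Xe\|+f(e)\ge(\sqrt\alpha-\sqrt\delta-o(1))\sqrt n$ for all unit $e$. Since $f$ is positively homogeneous and $\varphi(\hx+e)-\varphi(\hx)\ge f(e)$, \eqref{eq:sharp} follows.
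\end{proof}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass} hold, $\delta\in(0,1]$, $D(\varphi,\hx)\le\delta n$ and $\alpha>\alpha_*$. There are constants $\sigma,K,h_0,\Lambda,T$ and $L=O(\log n)$, independent of $\varphi$ and $\hx$, such that with high probability, for one of the two signs, Algorithm \ref{alg:global} followed by \eqref{eq:local} satisfies
$$\|x_j-\hx\|\le2^{-j}\qquad\text{for all }j\ge0 .$$
For system \eqref{eq:quad}, the threshold $\alpha_*$ is \eqref{eq:main}.
\end{theorem}
\begin{proof}
Take $c,\Lambda$ from Lemma \ref{lem:sharp}, a small constant $\eta_0\in(0,1/2)$, $h_0=c\eta_0/4$ and $T=\lceil32\Lambda^2/c^2\rceil$. Theorem \ref{thm:global} with $\bar q=1-\eta_0^2/2$ gives $\|x_0-\hx\|\le\eta_0$.

Suppose that $\|x_j-\hx\|\le\eta:=2^{-j}\eta_0$, and put $\ell(z)=F(x_j)+F'(x_j)(z-x_j)$ and $e=x_{j+1}-\hx$. Then
$$
\|\ell(\hx)\|\le\tfrac12\Lambda\eta^2,\qquad\|\ell(x_{j+1})-F'(\hx)e\|\le\tfrac12\Lambda\eta^2+\Lambda\eta\|e\|.
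$$
Iteration \eqref{eq:local} is the proximal gradient method for $\Psi=\|\ell\|^2/(2h_j)+\mu\varphi$ with stepsize $h_j/\Lambda^2$. By \cite[Lemma 2.3]{BT}, one step $z\to z_+$ does not increase $\Psi$ and satisfies
$$\Psi(z_+)-\Psi(\hx)\le\frac{\Lambda^2}{2h_j}\big(\|z-\hx\|^2-\|z_+-\hx\|^2\big).$$
Summation gives $\Psi(x_{j+1})\le\Psi(\hx)+\Lambda^2\eta^2/(2h_jT)$. Combining this with \eqref{eq:sharp}, the bound $\|\ell\|\le h_j/2+\|\ell\|^2/(2h_j)$ and $h_j=c\eta/4$ yields
$$
(c-\Lambda\eta)\|e\|\le\frac{\Lambda\eta^2}2+\frac{c\eta}8+\frac{\Lambda^2\eta^3}{2c}+\frac{c\eta}{16}.
$$
If $\eta_0$ is small enough, the right-hand side is at most $c\eta/4$ and $\Lambda\eta\le c/2$. Hence $\|e\|\le\eta/2$, which completes the induction.
\end{proof}

Note that accuracy $\varepsilon$ costs $O(\log(n/\varepsilon))$ evaluations of $F$, products with $F'$ or its transpose, and proximal maps. For \eqref{eq:quad}, one unused equation selects between the two runs. Its residual at a candidate $x$ is normal with standard deviation proportional to $\|\Phi(x)-\hP\|\ge\sqrt{1-\kappa}\,\|x-\hx\|$. With probability $1-O(1/n)$, the candidate with the smaller residual thus has error $O(n^2(1+R)2^{-j})$.

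\section{Optimality of the threshold}\label{sec:lower}
In this section, Assumption \ref{ass} holds and $\hx$ is drawn, independently of $G$, from the uniform measure $\nu$ on the unit sphere $\mathbb S$. It is also assumed that $\chi(q)=q\psi(q)$ is strictly increasing, which by \eqref{eq:psi} is true for every quadratic system.

The proof of Theorem \ref{thm:global} uses $\varphi$ only once the squared correlation with $\hx$ has reached $\delta$. The next lemma shows that, without $\varphi$, no estimator reaches a given correlation from fewer equations. A better estimator would predict further equations so well that the possible right-hand sides would fill too small a volume.

\begin{lemma}\label{lem:cap}
Let $r\in(0,1)$ and $\alpha<\chi(r^2)$. On an enlarged probability space there are events $\mathcal E_n$ of high probability and a constant $c>0$ with the following property. For large $n$, every unit vector $v$ that is a measurable function of $G$, $y$ and independent random bits satisfies
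$$\PP\big(\mathcal E_n\cap\{\ip v\hx\ge r\}\big)\le e^{-cn}.$$
\end{lemma}
\begin{proof}
Since $\chi(1-)=1$, one has $\alpha<\alpha':=\chi(r^2)<1$. Append independent equations until there are $n-2$, multiply all of them by $\sqrt n$, and write $\mathcal Y(x)=G\Phi(x)\in\R^{n-2}$, so that $y=\mathcal Y(\hx)$.

\emph{Step 1: an integral.} For $a\in[0,1)$, put $q(a)=\chi^{-1}(a)$ if $a>\chi(0+)$ and $q(a)=0$ otherwise. By Fubini's theorem,
\begin{equation}\label{eq:area}
\int_0^1\log\big(1-\bar\xi(q(a))\big)\,da=-\int_0^1\frac{\bar\xi'(q)(1-\chi(q))}{1-\bar\xi(q)}\,dq
=\Big[\log\frac{1-\bar\xi(q)}{1-q}-q\Big]_0^1=\log\bar\xi'(1)-1 .
\end{equation}
Replacing $q(a)$ by the larger value $r^2$ on $[\alpha,\alpha')$ strictly decreases the integral. Choose a small $\eta>0$ and then nodes $0=a_0<\dots<a_J=1$ with $a_i=\alpha$ and $a_{i+1}=\alpha'$ for some $i$, and with small spacing elsewhere. Put $q_i=r^2$. For $j\neq i$, put $q_j=0$ if $q(a_j)=0$, and otherwise take $q_j$ slightly below $q(a_j)$. The integrand in \eqref{eq:area} is monotone and integrable, so this can be done with $q_{J-1}>1-\eta^2/4$ and
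\begin{equation}\label{eq:gap}
\Delta:=\log\bar\xi'(1-\eta)-1-\log(1+\eta)-\sum_{j<J}(a_{j+1}-a_j)\log(1-\bar\xi(q_j))>0 .
\end{equation}

\emph{Step 2: predictions.} Split the equations into consecutive blocks $I_0,\dots,I_{J-1}$ with $|I_j|/n\to a_{j+1}-a_j$, such that exactly the original $m$ equations precede $I_i$. Put $p_i=rv$. For $j\ne i$, put $p_j=0$ if $q_j=0$. Otherwise let $p_j$ be the output of Algorithm \ref{alg:global} with $\varphi=0$ on the equations preceding $I_j$. Theorem \ref{thm:global} applies with $\delta=1$ and $\bar q=q_j$, because $a_j>\chi(q_j)$.

The rows in $I_j$ are independent of $(\hx,p_j)$. So with high probability, for some choice of the signs, $\|p_{J-1}-\hx\|<\eta/2$ and
\begin{equation}\label{eq:pred}
\|y_{I_j}-\mathcal Y_{I_j}(p_j)\|^2\le(1+\eta)\,|I_j|\,(1-\bar\xi(q_j))
\end{equation}
for all $j\neq i$. If $\ip v\hx\ge r$, then $\|\Phi(p_i)-\hP\|^2\le1-\xi(r^2)$. By the $\chi^2$ tail bound, \eqref{eq:pred} then holds for $j=i$ as well, outside an event of probability $e^{-c'n}$ with $c'>0$ independent of $v$.

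Fix $G$, the signs and all random bits. Then $p_j$ is a function of the blocks of $y$ preceding $I_j$. A ball of radius $\sqrt{kb}$ in $\R^k$ has volume at most $(2\pi eb)^{k/2}$. By Fubini's theorem, the set of $y\in\R^{n-2}$ satisfying \eqref{eq:pred} for all $j$ has volume at most
$$
\Omega=\prod_{j<J}\big(2\pi e(1+\eta)(1-\bar\xi(q_j))\big)^{|I_j|/2}.
$$

\emph{Step 3: fibers.} Almost surely, the derivative of $\mathcal Y:\mathbb S\to\R^{n-2}$ has full rank at almost every point. The coarea formula gives $\nu=\int\nu_y\,dy$, where $\nu_y$ is arc length on $\mathcal Y^{-1}(y)$ divided by the normal Jacobian and by the area of $\mathbb S$. Let $B_x$ be the open ball of radius $\eta$ around $x$, and put $Z(x)=\nu_{\mathcal Y(x)}(B_x)$.

By Sard's theorem, $\mathcal Y(x)$ is a regular value for almost every $x$. At a regular value, $y\mapsto\nu_y(B_x)$ is lower semicontinuous. Hence
$$
Z(x)\le\liminf_{h\to0}\,(2h)^{-(n-2)}\,\nu\{x'\in B_x:\|\mathcal Y(x')-\mathcal Y(x)\|_\infty\le h\}.
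$$
For $x'\in B_x\cap\mathbb S$, the coordinates of $\mathcal Y(x')-\mathcal Y(x)$ are independent normal variables of variance $2(1-\xi(\ip x{x'}))\ge\xi'(1-\eta)\|x-x'\|^2$. Fatou's lemma gives
$$
\E Z(\hx)\le\big(2\pi\xi'(1-\eta)\big)^{-(n-2)/2}\int\|x-x'\|^{-(n-2)}\,\nu(dx').
$$
The integral is $O(\sqrt n)$, since the angle $\theta$ between $x$ and $x'$ has density $O(\sqrt n)\sin^{n-2}\theta$ and $\sin\theta\le\|x-x'\|$. So $Z(\hx)\le Z_0:=n(2\pi\xi'(1-\eta))^{-(n-2)/2}$ with high probability.

\emph{Step 4: conclusion.} Let $\mathcal E_n$ be the event that $Z(\hx)\le Z_0$ and that, for some signs, $\|p_{J-1}-\hx\|<\eta/2$ and \eqref{eq:pred} holds for all $j\ne i$. This event does not depend on $v$.

Fix $G$, the signs and the random bits. Let $S\subset\mathbb S$ be the set of signals that satisfy these conditions and also \eqref{eq:pred} for $j=i$. Two points of $S$ in the same fiber have the same $p_{J-1}$, so their distance is less than $\eta$. Thus $\nu_y(S)\le Z_0$ for all $y$, and $\nu_y(S)=0$ outside a set of volume $\Omega$. By \eqref{eq:gap},
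$$\nu(S)\le Z_0\,\Omega=e^{-\Delta n/2+o(n)}.$$
Summing over the signs, the probability in question is at most $2^Je^{-\Delta n/2+o(n)}+e^{-c'n}$.
\end{proof}

An \emph{evaluation} of $\varphi$ at $z\in\R^n$ with parameter $h>0$ returns $\varphi(z)$, the subgradient of least norm at $z$, $\varphi^*(z)$, $\nabla\varphi^*(z)$ and $\prox_{h\varphi}(z)$. Each iteration of the averaging block method of \cite{XGY} makes one evaluation.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,1)$ and $\alpha<\delta\psi(\delta)$, which for system \eqref{eq:quad} means $\alpha<\alpha_*$. There is a constant $c>0$ and, for large $n$ and each $\hx\in\mathbb S$, a norm $N_{\hx}$ such that
$$\varphi(x)=\lambda N_{\hx}(x)+\tfrac12\|x\|^2$$
satisfies $D(\varphi,\hx)\le\delta n$ for a suitable $\lambda>0$ and has the following property. Every randomized method that knows $G$ and $y$, and accesses $\varphi$ through at most $e^{cn}$ evaluations, returns with high probability a point $x$ with $\min_\pm\|x\pm\hx\|^2\ge1-\delta$.
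\end{theorem}
\begin{proof}
Choose $r>0$ with $r^2<\delta$ and $\alpha<\chi(r^2)$. Let the unit ball of $N_{\hx}$ be the convex hull of $\pm\hx$ and the Euclidean ball of radius $r$. Its dual norm is $\max\{r\|z\|,|\ip z\hx|\}$. With $\lambda=r\sqrt{(1-r^2)n}$, the set $\partial\varphi(\hx)$ contains all $(\lambda+1)\hx+z$ with $z\perp\hx$ and $\|z\|\le(1-r^2)\sqrt n$. Hence
$$D(\varphi,\hx)\le r^2(1-r^2)n+r^4n+o(n)=r^2n+o(n)\le\delta n.$$

Let $\varphi_0(x)=(\lambda/r)\|x\|+\frac12\|x\|^2$, and let $\mathcal C$ be the open cone $\{z:|\ip z\hx|<r\|z\|\}$. For $z\in\mathcal C$, the dual norm of $z$ is $r\|z\|$ and therefore $N_{\hx}(z)=\|z\|/r$. So $\varphi$ and $\varphi_0$ have the same values and gradients on $\mathcal C$, and $\partial\varphi(0)\cap\mathcal C=\partial\varphi_0(0)\cap\mathcal C$. The points $\nabla\varphi_0^*(z)$ and $\prox_{h\varphi_0}(z)$ are nonnegative multiples of $z$. For $z\in\mathcal C$ they thus satisfy the optimality conditions for $\varphi$ too. It follows that the evaluations of $\varphi$ and $\varphi_0$ agree on $\mathcal C\cup\{0\}$.

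Run the method with $\varphi_0$ in place of $\varphi$. Its evaluation points and its output are then functions of $G$, $y$ and its random bits. Apply Lemma \ref{lem:cap} to their directions and the opposite directions, and let $c$ be half the constant there. By a union bound on $\mathcal E_n$, with high probability all these points lie in $\mathcal C\cup\{0\}$. In that case the run with $\varphi$ is identical, and its output has squared distance at least $1-r^2$ from $\pm\hx$.
\end{proof}

\section{Sparse signal recovery}\label{sec:sparse}
In this section, the results are specialized to \eqref{eq:quad} with a signal that has at most $\rho n$ nonzero entries, $\rho\in(0,1)$. For $\varphi=\theta\|\cdot\|_1$ with the best $\theta$, summing \eqref{eq:D} over the coordinates gives $D(\varphi,\hx)\le\delta(\rho)n$, where
$$
\delta(\rho)=\min_{\theta\ge0}\big\{\rho(1+\theta^2)+(1-\rho)\,\E(|g_1|-\theta)_+^2\big\}<1,\qquad g_1\sim N(0,1),
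$$
is the Donoho-Tanner curve \cite{DMM,ALMT}. By Theorem \ref{thm:exact}, any fixed such signal is recovered with high probability above the ratio \eqref{eq:main} with $\delta=\delta(\rho)$. No condition on the individual entries is needed. Every ratio above $(1+\delta(\rho))/2$ suffices, whatever the norm.

\begin{example}
The test signals of \cite{XGY} have $\rho=0.05$ or $\rho=0.1$ and standard normal nonzero entries, so $R^2$ is about $\rho n$. The choices $\theta=1.4$ and $\theta=1.14$ give the values in Table \ref{tab}. For large $n$, these problems are solved from $0.61n$ and $0.67n$ equations, respectively, whereas at least $2n$ are used in \cite{XGY}.
\end{example}

\begin{table}[!htbp]
\centering
\caption{The sampling ratio \eqref{eq:main} for sparse signals, rounded upwards.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\rho$&$R\to0$&$R=1$&$R=2$&$R=5$&$R\to\infty$\\
\midrule
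0.05&0.204&0.241&0.320&0.490&0.602\\
0.1&0.329&0.377&0.463&0.599&0.665\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:lower} does not concern the $\ell_1$ norm itself. As $\rho\to0$, however, the sufficient ratio $(1+\delta(\rho))/2$ tends to $1/2$, and a standard low-degree calculation \cite{KWB} indicates that this limit cannot be lowered.

\begin{theorem}\label{thm:lowdeg}
Let $\hx$ have a uniformly random support of size $s=\lfloor\rho n\rfloor$, and let it be uniform on the sphere of radius $R$ in these coordinates, with $n=O(R^2)$. Let $P$ be the law of the coefficients of \eqref{eq:quad}. Let $Q$ be the law in which the $c^{(i)}$ are instead independent $N(0,R^2+R^4/4)$ variables, independent of the other coefficients. If $m/n\to\alpha<1/2$, there are constants $c,C>0$ such that, for large $n$, every polynomial $f$ of degree at most $cn$ satisfies $(\E_Pf)^2\le C\,\E_Qf^2$.
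\end{theorem}
\begin{proof}
Normalize the signal and the coefficients so that an equation consists of a standard Gaussian vector $G_i$ and $y_i=\ip{G_i}\hP$ with $\|\hP\|=1$. For orthonormal Hermite polynomials, $\E[h_k(y_i)h_\beta(G_i)\mid\hx]$ equals $\sqrt{k!/\beta!}\,\hP^\beta$ if $|\beta|=k$, and is zero otherwise. Let $\omega$ be the inner product of two independent normalized signals, and put $k_0=\lfloor cn\rfloor$. Expanding $f$ in the Hermite basis and using $|\xi(\omega)|\le1-\kappa+\omega^2$ gives
$$
\frac{(\E_Pf)^2}{\E_Qf^2}\le\sum_{k\le k_0}\binom{m+k-1}{k}\E\,\xi(\omega)^k\le e^{(m+k_0)(1-\kappa)}\sum_{k\le k_0}\frac{(m+k_0)^k}{k!}\,\E\,\omega^{2k}.
$$
The exponential factor is bounded because $1-\kappa=O(1/n)$.

Let $J$ be the number of common support points. The moments of the uniform measure on the sphere give $\E[\omega^{2k}\mid J]\le2^kk!\,(J+2k)^k/s^{2k}$. Moreover $\E J^k\le(s^2/n+k)^k$, since in the expansion of $J^k$ each index either repeats an earlier one or is new and contributes at most $s\cdot s/n$. By Minkowski's inequality, the $k$th term of the last sum is at most
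$$\big(2(m+k_0)(s^2/n+3k_0)/s^2\big)^k.$$
The base tends to $2(\alpha+c)(1+3c/\rho^2)$, which is less than one for small $c$.
\end{proof}

Under $Q$ there is almost surely no $s$-sparse solution when $m>s$, so a recovery method would distinguish $P$ from $Q$. Theorem \ref{thm:lowdeg} shows that polynomials of degree $cn$ cannot separate the two laws by a growing number of standard deviations. This is evidence of hardness and, unlike Theorem \ref{thm:lower}, not a proof of it.

\section{Conclusions}\label{sec:concl}
In this paper, the number of Gaussian quadratic equations needed for recovery with a general convex function is determined. An orthogonalized block nonlinear Bregman method converges linearly above the sampling ratio \eqref{eq:main}. Below it, every method needs exponentially many evaluations of $\varphi$ in the worst case. The results are asymptotic and rely on Gaussian coefficients. Two questions are not settled: whether the unmodified averaging block method attains the same threshold, and where the threshold for sparse signals of large norm lies between $1/2$ and $(1+\delta(\rho))/2$.

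\end{document}
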